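\documentclass[onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\KT}{\mathbf{KT}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\Irr}{\operatorname{Irr}}
\newcommand{\kKT}{\hat k_{\mathrm{KT}}}
\newcommand{\kPF}{\hat k_{\mathrm{PF}}}

\begin{document}
\title{Necessary and sufficient conditions for consistent model selection
in a collection of stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the number of communities of a multi-layer or dynamic
stochastic block model can be estimated consistently without a known upper
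bound. The number of graphs, their density, the contrast between communities
and the rate at which nodes change community may all depend arbitrarily on the
number of nodes. We give one necessary and sufficient condition for the
penalized Krichevsky--Trofimov estimator to be consistent for all regular
models, and another for any such estimator to exist. The first condition allows
the average degree of each graph to vanish. The second also allows almost every
graph to be empty. For polynomially many graphs, the second condition is
attained by a fully adaptive estimator that compares a clustering of the past
with a clustering of the future.
\end{abstract}

\section{Introduction}

Relational data often consist of many networks on one population, with one
network per type of relation or one per date. Stochastic block models (SBMs)
\cite{HLL} summarize such data by placing the nodes in a few latent communities.
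The number of communities, called the order, must itself be estimated. The more
finely the data are divided into layers or dates, the sparser each network
becomes, and one would like to know at what point the order is lost.

Krichevsky--Trofimov (KT) mixtures \cite{KT} yield order estimators that need no
prior bound on the order, for hidden Markov models \cite{GB} as well as for a
single SBM \cite{CL}. Arts \cite{Arts} extended this approach to the multi-layer
SBM (MLSBM) and to the dynamic SBM (DynSBM) of \cite{MM}. The main theorem of
\cite{Arts} states that a penalized KT estimator is strongly consistent when the
number $T$ of graphs is fixed and the average degree of each graph is at least
of order $\log n$, where $n$ is the number of nodes. More recently, Cerqueira,
Leonardi and Matias \cite{CLM} proved the strong consistency of a penalized
likelihood for one graph whose average degree diverges arbitrarily slowly. They
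also observed that a convexity claim used in \cite{CL,Arts} fails in general, and
gave an argument that avoids it. Our proofs do not use that claim. For a single
graph, see also the normalized likelihood criteria of \cite{CB} and the upper
and lower bounds of \cite{JKLW}. Sequential goodness-of-fit tests for the MLSBM
are studied in \cite{Qing}.

When the order is known, very sparse graphs can be pooled. For two communities
and edge probabilities of order $\rho$ with $n^2\rho\to\infty$, Lei, Zhang and
Zhu \cite{LZZ} showed that recovery in the MLSBM is governed by $nT\rho$. The
benefit of slowly changing memberships is analyzed in \cite{Ghas,LinLei}. We know
of no corresponding result for the order of a DynSBM.

In this article we let $T$, the sparsity and the switching rate be arbitrary
functions of $n$. To describe the results, suppose that the edge probabilities
and their differences are of order $\rho$, and that a node changes community
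with probability at most $\eta$ per step ($\eta=0$ in the MLSBM). Put
\[
\tau=\min(T,1/\eta),\qquad \Lambda=n\rho\,\tau\,\min(1,n^2\rho).
\]
Consistency is required for all models that are regular in the sense of
Definition~\ref{def:reg}.
\begin{itemize}
\item The penalized KT estimator is consistent if and only if $\Lambda\to\infty$
and $n^2\rho/\log n\to\infty$. Thus $\log n$ has to be compared with the number
of edges of a graph, and not with its average degree.
\item If $\eta T$ is at most polynomial in $n$, a consistent estimator exists if
and only if $\Lambda\to\infty$. We construct one that knows neither $\rho$, nor
$\eta$, nor which of the two models produced the data.
\item Longer series give exactly one further regime. Consistency is also
possible, even with $\Lambda\to0$, when $\eta T$ exceeds every power of
$n/\min(1,\Lambda)$.
\end{itemize}

Several ingredients are borrowed. The change of measure against overestimation
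by KT follows \cite{GB,CL,Arts}. Choosing the number of clusters by their
reproducibility is the idea of \cite{BEG,TW}, and node splitting is used in
\cite{ChenLei}. Our clustering criterion combines cut discrepancies in the spirit
of \cite{FK} with the use of quadratic statistics against cancellation between
layers \cite{LeiLin}. The statistic for long series is inspired by the
characterization of step graphons through subgraph densities \cite{LS}. The lower
bound uses moment matching (see \cite{WY}), random layer signs as in \cite{LZZ},
and the comparison with an erasure channel of \cite{PW}.

Section~\ref{sec:model} sets up the models. Section~\ref{sec:est} defines the
estimators and states the theorems. Section~\ref{sec:proof} derives the theorems
from a few key results, whose technical proofs are in the appendices.
Section~\ref{sec:disc} gives an example and the limits of the results.

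\section{Definition of the models and of their scales}\label{sec:model}

Write $[k]=\{1,\dots,k\}$. A \emph{model with $k$ labels} is given by a law
$\alpha$ on $[k]$, a stochastic matrix $\Pi=(\pi_{ab})$ and symmetric matrices
$P^1,\dots,P^T\in[0,1]^{k\times k}$. The label paths $(Z_i^t)_{t\in[T]}$,
$i\in[n]$, are independent Markov chains with initial law $\alpha$ and transition
matrix $\Pi$. Given the array $\bZ$ of labels, the variables
\[
A^t_{ij}=A^t_{ji}\sim\mathcal B\bigl(P^t_{Z_i^tZ_j^t}\bigr),
\qquad i<j,\quad t\in[T],
\]
are independent. Only $\bA=(A^1,\dots,A^T)$ is observed.

\paragraph{Multi-layer model} In the MLSBM, $\Pi$ is the identity.

\paragraph{Dynamic model} In the DynSBM, $\Pi$ is free and, as in
\cite{MM,Arts}, the diagonal entries $P^t_{aa}$ do not depend on $t$. We do not
need $\Pi$ to be irreducible and aperiodic, but our dynamic counterexamples are.

We fix four sequences indexed by $n$, called the \emph{scales}: the number
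$T\ge1$ of graphs, a density $\rho$ and a contrast $\delta$ with
$0<\delta\le\rho\le1$, and a switching rate $\eta$. We take $\eta=0$ for the MLSBM
and $\eta\in(0,1]$ for the DynSBM.

\begin{definition}[Regular models and their order]\label{def:reg}
Let $\kappa\in(0,1]$. An index $t$ is \emph{controlled} if the entries of $P^t$
are at most $\rho$ and differ from one another by at most $\delta$. It is
\emph{informative} if it is controlled and
$\max_c|P^t_{ac}-P^t_{bc}|\ge\kappa\delta$ for all $a\ne b$. A model is
\emph{weakly $\kappa$-regular} if
\begin{enumerate}
\item $\alpha$ is stationary for $\Pi$, and $\alpha_a\ge\kappa$ and
$1-\pi_{aa}\le\eta$ for all $a$;
\item at least $\kappa T$ indices are informative.
\end{enumerate}
It is \emph{$\kappa$-regular} if, in addition, every index is controlled. Its
\emph{order} is its number $k_0\le1/\kappa$ of labels. A \emph{(weakly) regular
sequence} consists of one such model for each $n$, with $\kappa$ and $k_0$
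independent of $n$.
\end{definition}

Neither assortativity, nor a rank condition, nor smoothness of $t\mapsto P^t$ is
assumed. The results involve the scales through
\begin{equation}\label{eq:scales}
s=\frac{\delta^2}{\rho},\quad w=ns\min(1,n^2s),\quad
\tau=\min\Bigl(T,\frac1\eta\Bigr),\quad \Lambda=w\tau,\quad
N=\frac T\tau,\quad L=\frac{n}{\min(1,\Lambda)} .
\end{equation}
One may read $w$ as the information that one graph carries about one node, and
$\Lambda$ as the information collected before that node moves. The number of
such periods in the series is $N=\max(1,\eta T)$.

\section{The order estimators}\label{sec:est}

\subsection{Definition of the estimators}

Let $\KT_k(\bA)$ be the likelihood of $\bA$ under the model with $k$ labels,
integrated against independent priors. These are
$\operatorname{Dirichlet}(1/2,\dots,1/2)$ for $\alpha$ and, in the DynSBM, for
each row of $\Pi$, and $\operatorname{Beta}(1/2,1/2)$ for each free connection
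probability. Put
\[
R_k=\begin{cases}
\frac{Tk(k+1)+k-1}{2}\log n&\text{(MLSBM)},\\[3pt]
\frac k2\log(n^2T)+\frac{k(k-1)}2\log(nT)+\frac{Tk(k-1)+k-1}2\log n
&\text{(DynSBM)}.
\end{cases}
\]

\begin{definition}[Penalized KT estimator]
Fix $\epsilon>0$. With any rule for ties, let
\[
\kKT=\operatorname*{arg\,max}_{1\le k\le n}\{\log\KT_k(\bA)-\pen(k)\},\qquad
\pen(k)=\sum_{i=1}^{k-1}\bigl[R_i+(1+\epsilon)\log n\bigr].
\]
\end{definition}

\begin{remark}
For the MLSBM this is exactly the estimator of \cite{Arts}. For the DynSBM, the
criterion of \cite{Arts} conditions on the unobserved initial labels. We
integrate them out and add $\frac{k-1}2\log n$ to $R_k$, so that $\kKT$ depends
on the graphs alone.
\end{remark}

The second estimator clusters the same nodes twice. Split $[n]$ into fixed sets
$V_0,\dots,V_4$, each of size at least $\lfloor n/5\rfloor$. A \emph{balanced
pair} $(S,S')$ consists of two disjoint subsets of $V_0$ of equal size. For an
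integer $B\ge1$ let $\phi_B(y)=\max(-B,\min(B,y))$, and for
$W\subset[n]\setminus V_0$ let
\[
F^t(S,S',W)=\phi_B\Bigl(\sum_{j\in W}\Bigl[\sum_{i\in S}A^t_{ij}
-\sum_{i\in S'}A^t_{ij}\Bigr]\Bigr).
\]
The \emph{irregularity} of a labelling $z\in[k]^{V_0}$ on a set $I\subset[T]$ is
\[
\Irr^-_I(z)=\max\ \sum_{t\in I}F^t(S,S',W)\,F^t(S,S',W').
\]
The maximum is over $W\subset V_1$, $W'\subset V_2$ and the balanced pairs such
that $z$ is constant on $S\cup S'$. We define $\Irr^+_I$ in the same way, with
$V_3,V_4$ in place of $V_1,V_2$.

The \emph{agreement event} $\mathcal A_k(I^-,I^+,B,x)$ occurs when the following
holds for all minimizers $z^-$ of $\Irr^-_{I^-}$ and $z^+$ of $\Irr^+_{I^+}$ over
$[k]^{V_0}$. For each of the $k$ classes $C^+$ of $z^+$, empty or not, some class
$C^-$ of $z^-$ satisfies
\begin{equation}\label{eq:agree}
|C^-\cap C^+|\ge\tfrac12|C^-|+x .
\end{equation}

\begin{definition}[Past--future estimator]
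Let $g=\lceil Te^{-\sqrt n}\rceil$ and
$\mathcal G=\{1,1+g,1+2g,\dots\}\cap[T]$, so that $\mathcal G=[T]$ whenever
$T\le e^{\sqrt n}$. The estimator $\kPF$ is the largest $k\le n$ such that
$\mathcal A_k([t_-,t],[t,t_+],B,3n^{3/4})$ occurs for some $t_-\le t\le t_+$ in
$\mathcal G$ and some $B\in[n^2]$. If there is no such $k$, we set $\kPF=1$.
\end{definition}

\subsection{The consistency theorems}

Each theorem holds for the MLSBM and for the DynSBM. Almost sure statements come
from summable error probabilities, so they hold for any coupling of the
different values of $n$.

\begin{theorem}[Exact range of the KT estimator]\label{thm:KT}
Let the scales be arbitrary. If
\begin{equation}\label{eq:KTcond}
\Lambda\to\infty\qquad\text{and}\qquad n^2s/\log n\to\infty,
\end{equation}
then $\kKT=k_0$ eventually almost surely along every weakly regular sequence. If
\eqref{eq:KTcond} fails, then $\PP(\kKT=k_0)\not\to1$ along some regular
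sequence.
\end{theorem}

\begin{remark}
This covers the setting of \cite{Arts}, layer-dependent sparsity included. For
fixed $T$, pick a layer whose rows are distinct, and let $\delta=\rho$ be its
largest entry. Then \eqref{eq:KTcond} only asks that $n\rho\to\infty$, and
nothing is required of the other layers.
\end{remark}

\begin{theorem}[Exact range of order estimation]\label{thm:all}
Let the scales be arbitrary. If
\begin{equation}\label{eq:cond}
\Lambda+\frac{\log N}{\log L}\to\infty,
\end{equation}
then there is an estimator, depending only on $\bA$ and the scales, that equals
$k_0$ eventually almost surely along every regular sequence. If \eqref{eq:cond}
fails, then every estimator $\hat k$ satisfies $\PP(\hat k=k_0)\not\to1$ along
some regular sequence.
\end{theorem}

If $N$ is at most polynomial in $n$, then \eqref{eq:cond} reduces to
$\Lambda\to\infty$. This includes the MLSBM with any $T$, since there $N=1$. In
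this case the scales need not be known.

\begin{theorem}[Adaptation]\label{thm:PF}
If $\Lambda\to\infty$ and $N\le e^{\sqrt n/2}$, then $\kPF=k_0$ eventually almost
surely along every regular sequence.
\end{theorem}

\section{Key results and structure of the proofs}\label{sec:proof}

Below, $C$ and $c$ are positive constants that may change from line to line. These
constants, and the meaning of ``$n$ large'', depend only on $\epsilon$, $\kappa$
and the number of labels of the true model.

\subsection{Two bounds that hold for every model}

The first result refines Proposition~1 of \cite{Arts}. The additive constant in
that proposition grows linearly with $T$, which we cannot afford.

\begin{prop}\label{prop:regret}
Consider a model with $k$ labels, and let $n$ be large. For every $k'$,
\begin{equation}\label{eq:ratio}
\EE\bigl[\KT_{k'}(\bA)/\KT_k(\bA)\bigr]\le Ce^{R_k}.
\end{equation}
If $k\ge2$, then moreover $\PP(\bA=\mathbf a)\le Ce^{R_k}\KT_k(\mathbf a)$ for all
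$\mathbf a$.
\end{prop}

The second result says that past and future cannot agree on more classes than
there are labels, however fast the labels move.

\begin{lemma}[Symmetry]\label{lem:sym}
Consider a model with fewer than $k$ labels. Let $t\in[T]$, $I^-\subset[1,t]$,
$I^+\subset[t,T]$, $B\ge1$ and $x>0$. Then
\[
\PP\bigl(\mathcal A_k(I^-,I^+,B,x)\mid A^1,\dots,A^{t-1}\bigr)\le ke^{-2x^2/n}.
\]
\end{lemma}

Both results are proved in Appendix~\ref{app:over}.

\subsection{Non-overestimation}

\begin{prop}\label{prop:over}
For every model with $k_0$ labels and for $n$ large,
\[
\PP(\kKT>k_0)\le Cn^{-1-\epsilon},\qquad \PP(\kPF>k_0)\le e^{-\sqrt n}.
\]
Moreover, $\PP(\kKT=k)\le Cn^{-T}$ for every $k\ge k_0+2$.
\end{prop}

\begin{proof}
Let $k>k_0$. On $\{\kKT=k\}$ we have $\KT_k/\KT_{k_0}\ge e^{\pen(k)-\pen(k_0)}$.
By Markov's inequality and \eqref{eq:ratio},
\[
\PP(\kKT=k)\le Cn^{-(1+\epsilon)(k-k_0)}\exp\Bigl(-\sum_{k_0<i<k}R_i\Bigr).
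\]
Both claims on $\kKT$ follow, since $R_i\ge T\log n$ for $i\ge2$. For $\kPF$, apply
Lemma~\ref{lem:sym} to each choice of $(k,B,t_-,t,t_+)$. As
$|\mathcal G|\le2e^{\sqrt n}$, the union bound gives
$8n^4e^{3\sqrt n}e^{-18\sqrt n}\le e^{-\sqrt n}$.
\end{proof}

\subsection{Non-underestimation}

From now on, $\xi=10^{-9}\kappa^{10}$ and $B_0=\lceil n^2\rho/\xi\rceil$.

\begin{lemma}[Agreement at the true order]\label{lem:agree}
Consider a weakly $\kappa$-regular model and an integer $h$ such that
\begin{equation}\label{eq:h}
hw\ge160\,\xi^{-2},\qquad (h-1)\eta\le\xi/2 .
\end{equation}
Let $I^-$ and $I^+$ be sets of controlled indices in a common interval of at most
$h$ indices. Assume that each contains at least $\kappa h/16$ informative indices.
Then, for $n$ large, $\mathcal A_{k_0}(I^-,I^+,B_0,\kappa n/40)$ has probability
at least $1-e^{-cn}$.
\end{lemma}

Appendix~\ref{app:under} contains the proof. To apply the lemma with $h\le T$,
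cut $[T]$ into $\lceil T/h\rceil\le2T/h$ consecutive \emph{windows} of at most $h$
indices. Call a window \emph{rich} if it has at least $\kappa h/4$ informative
indices. The other windows hold at most $\kappa T/2$ informative indices in
total. The number $M$ of rich windows therefore satisfies
\begin{equation}\label{eq:rich}
M\ge\frac{\kappa T}{2h}\ge\frac\kappa4\Bigl\lceil\frac Th\Bigr\rceil .
\end{equation}
The \emph{centre} of a rich window is a median of its informative indices, chosen
among them. Each side of the centre, the centre included, has at least
$\kappa h/8$ informative indices of the window.

\begin{prop}\label{prop:underKT}
For a weakly $\kappa$-regular model with $\Lambda\ge320\,\xi^{-3}$ and $n^2s\ge1$,
and for $n$ large,
\[
\PP(\kKT<k_0)\le2e^{-cn}+\exp\bigl\{CT\log n-cT\min(n,n^2s)\bigr\}.
\]
\end{prop}

\begin{proof}
We may assume that $k_0\ge2$. Take $h=\lceil160/(\xi^2w)\rceil$. Then
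$h-1<\xi\tau/2$, so \eqref{eq:h} holds and $h\le T$. In the $j$-th rich window, let
$I_j^-$ and $I_j^+$ be the sets of informative indices up to the centre and from
the centre on. Let $E_j=\mathcal A_{k_0}(I_j^-,I_j^+,B_0,\kappa n/40)$, and let $E$
be the event that at least $M/2$ of the $E_j$ occur. By Lemma~\ref{lem:agree} and
Markov's inequality, $\PP(E^c)\le2e^{-cn}$.

Now consider any model with $k<k_0$ labels. The windows are disjoint, so by
Lemma~\ref{lem:sym} the probability of $E_j$ given the graphs of the earlier
windows is at most $k_0e^{-\kappa^2n/800}$. Under this model, $E$ thus has
probability at most
\[
2^M\bigl(k_0e^{-\kappa^2n/800}\bigr)^{M/2}\le e^{-cnM}.
\]
Integrating over the prior gives $\KT_k(E)\le e^{-cnM}$.

On $\{\kKT=k\}$ we have $\KT_{k_0}\le e^{\pen(k_0)}\KT_k$. By
Proposition~\ref{prop:regret},
\[
\PP\bigl(\{\kKT=k\}\cap E\bigr)\le Ce^{R_{k_0}+\pen(k_0)}\KT_k(E)
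\le e^{CT\log n-cnM}.
\]
Finally $nM\ge cT\min(n,nw)$ by \eqref{eq:rich}, and $nw=n^2s$. It remains to sum
over $k<k_0$.
\end{proof}

\begin{prop}\label{prop:underPF}
For a $\kappa$-regular model with $\Lambda\ge320\,\xi^{-3}$ and
$N\le e^{\sqrt n/2}$, and for $n$ large, $\PP(\kPF<k_0)\le e^{-cn}$.
\end{prop}

\begin{proof}
The integer $h=\lceil\xi\tau/2\rceil\le T$ satisfies \eqref{eq:h}. Take a rich
window. Round its left end up to $t_-\in\mathcal G$, and round its centre and its
right end down to $t,t_+\in\mathcal G$. Each point moves by at most
$g-1\le\tau e^{-\sqrt n/2}\le\kappa h/32$. Hence $[t_-,t]$ and $[t,t_+]$ lie in the
window, and each keeps at least $\kappa h/16$ informative indices. We conclude by
Lemma~\ref{lem:agree}, because $3n^{3/4}\le\kappa n/40$ and all values $B\ge n^2$
define the same statistics.
\end{proof}

In very long series the order can be found without clustering the nodes, as
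the next result shows. Its proof is in Appendix~\ref{app:under}.

\begin{prop}[Long series]\label{prop:long}
Assume that $N\ge L^{3\kappa^{-2}+3}$. There is an estimator, depending on
$\kappa$ and the scales, whose error probability is at most $n^{-2}$ under every
$\kappa$-regular model, for $n$ large.
\end{prop}

\subsection{Close models of different orders}

Let $q$ be a positive multiple of $4$ and let $0<\beta\le1/2$. Let $X$ be binomial
with parameters $(q,1/2)$. Independently, let $\mathbf e$ be uniform on the two
vectors of the canonical basis of $\mathbb R^2$. Let $\alpha^0$ be the law of
$(2X/q-1)\mathbf e$, and let $\alpha^1$ be its conditional law given that $X$ is
odd. These laws have $2q+1$ and $q$ atoms, which serve as labels. Both are
centred. They give the same mean to every polynomial of degree less than $q$,
because $\EE[(-1)^XX^d]=0$ for $0\le d<q$.

For $u\in\{0,1\}$ and $\sigma\in\{-1,1\}^T$, define a model as follows. The labels
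start from $\alpha^u$. At each step, each label is \emph{refreshed}, that is,
redrawn from $\alpha^u$, with probability $\eta$. The connection probabilities
are
\[
P^t_{xx'}=\frac\rho2+\frac{\beta\delta}8\,\sigma_t\,Q(x,x'),\qquad
Q(x,x')=x_1x_2'+x_2x_1' .
\]
Labels lie on the axes, so $|Q|\le1$ and $Q(x,x)=0$. In particular the diagonal
of $P^t$ does not depend on $t$. Two distinct labels differ by at least $2/q$ in
some coordinate, and both basis vectors multiplied by $1-2/q$ are labels. Hence
distinct rows of $P^t$ differ somewhere by at least $\beta\delta/(8q)$. The model
is therefore $\kappa$-regular with $\kappa=\min(2^{-q-1},\beta/(8q))$. Let
$\bar\PP_u$ be the law of $\bA$ when $\sigma$ is uniform.

\begin{prop}\label{prop:KL}
We have $\KL(\bar\PP_0\|\bar\PP_1)\le2\beta^2Tn^2s$. If
$4q\beta^2\max(1,\Lambda)\le1$, we also have
\[
\KL(\bar\PP_0\|\bar\PP_1)\le C_q\,N\,L^{2-q/8},
\]
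where $C_q$ depends only on $q$.
\end{prop}

This is proved in Appendix~\ref{app:lower}.

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:KT}]
Sufficiency follows from Propositions~\ref{prop:over} and~\ref{prop:underKT} and
the Borel--Cantelli lemma.

If \eqref{eq:KTcond} fails, then $\Lambda$ or $n^2s/\log n$ is bounded along a
subsequence. Take $q=16$ and a small enough constant $\beta$. Since $N\le T$,
Proposition~\ref{prop:KL} gives in either case
$\KL(\bar\PP_0\|\bar\PP_1)\le\frac12T\log n$ for large $n$ in the subsequence. Let
$E=\{\kKT=2q+1\}$. Proposition~\ref{prop:over} gives $\bar\PP_1(E)\le Cn^{-T}$. By
the data processing inequality,
\[
\KL(\bar\PP_0\|\bar\PP_1)\ge\bar\PP_0(E)\,(T\log n-\log C)-\log2 .
\]
Thus $\bar\PP_0(E)\le1/2+o(1)$ along the subsequence. For each $n$, choose the
$\sigma$ that minimizes the probability of $E$. This yields the required regular
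sequence, of order $2q+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Assume \eqref{eq:cond} and fix $\kappa=1/j$, with $j$ a positive integer. For large
$n$, either Proposition~\ref{prop:long} applies, or $N<L^{3j^2+3}$ and
$\Lambda\ge320\,\xi^{-3}$. In the second case $L=n$, and
Propositions~\ref{prop:over} and~\ref{prop:underPF} apply to $\kPF$. So for all $n$
beyond some $n_j$, there is an estimator with error probability at most $n^{-2}$
under every $(1/j)$-regular model. Take $(n_j)$ increasing and use this estimator
for $n_j\le n<n_{j+1}$. A $\kappa$-regular model is $(1/j)$-regular for all
$j\ge1/\kappa$, so the Borel--Cantelli lemma gives the first claim.

If \eqref{eq:cond} fails, there is $\gamma\ge1$ such that $\Lambda\le\gamma$ and
$N\le L^\gamma$ along a subsequence. Take $q\ge8(\gamma+3)$ and
$\beta^2=1/(4q\gamma)$. By Proposition~\ref{prop:KL} and Pinsker's inequality, the
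total variation distance between $\bar\PP_0$ and $\bar\PP_1$ tends to $0$ along the
subsequence. Hence
\[
\bar\PP_0(\hat k\ne2q+1)+\bar\PP_1(\hat k\ne q)\ge1-o(1).
\]
One of the two terms exceeds $1/3$ infinitely often. For that value of $u$, choose
the least favourable $\sigma$ for each $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:PF}]
Combine Propositions~\ref{prop:over} and~\ref{prop:underPF} with the
Borel--Cantelli lemma.
\end{proof}

\section{Discussion}\label{sec:disc}

As an example, take $\delta=\rho=n^{-a}$ and $\tau\asymp n^b$, with $a,b\ge0$. The
theorem of \cite{Arts} concerns $a<1$ and fixed $T$. By Theorem~\ref{thm:KT}, the
KT estimator is consistent exactly when $a<\min(1+b,2)$, whatever $T$ is. For
polynomial $T$, a consistent estimator exists exactly when
$a<\min(1+b,(3+b)/2)$, and $\kPF$ is one. For $b>1$ this range includes values
$a>2$, at which almost all graphs are empty. If $T$ exceeds every power of $n$, a
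consistent estimator exists for every $a$.

The necessary conditions concern consistency for all regular sequences. A
particular model may be easier, and we do not locate its critical constant. Our
numerical constants are far from optimal. Finally, the definitions of $\kKT$ and
$\kPF$ involve exponentially many labellings. We make no claim about efficient
algorithms, for which \cite{LZZ} gives evidence of a higher threshold.

\appendices

\section{Proofs of the results used for non-overestimation}\label{app:over}

\subsection{Proof of Proposition~\ref{prop:regret}}

We use the following inequality of \cite{DMPW}. For a word of length $\ell\ge1$
over $d$ letters, the ratio of its probability under any i.i.d.\ law to its
probability under the $\operatorname{Dirichlet}(1/2,\dots,1/2)$ mixture is at most
\[
\frac{\Gamma(\frac12)\Gamma(\ell+\frac d2)}{\Gamma(\frac d2)\Gamma(\ell+\frac12)}
=d\prod_{j=1}^{\ell-1}\Bigl(1+\frac{(d-1)/2}{j+1/2}\Bigr).
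\]
Since $1/(j+\frac12)\le\log(1+1/j)$, this is at most $d\,\ell^{(d-1)/2}$.

The joint likelihood of labels and graphs is a product of probabilities of such
words, and so is its integrated version. We bound the ratio word by word.
\begin{itemize}
\item The initial labels cost a factor $kn^{(k-1)/2}$.
\item An off-diagonal block of one graph has at most $n^2/4$ pairs and costs at
most $n$.
\item In the DynSBM, each of the $k$ pooled diagonal blocks costs at most
$2(n^2T)^{1/2}$, and each row of $\Pi$ costs at most $k(nT)^{(k-1)/2}$.
\item In the MLSBM with $k\ge2$ and class sizes $n_a$, the diagonal blocks of one
layer together cost at most
$\prod_a(1+\sqrt2\,n_a)\le(1+\sqrt2\,n/k)^k\le n^k$, for $n\ge4$.
\end{itemize}
Multiplying and summing over the labels gives
$\PP(\bA=\mathbf a)\le Ce^{R_k}\KT_k(\mathbf a)$. This implies \eqref{eq:ratio},
because $\KT_{k'}$ is a probability distribution.

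The MLSBM with $k=1$ remains. Its layers are independent, and $\KT_{k'}/\KT_1$ is
an average over $z\in[k']^n$ of $\prod_t\KT_{k'}(A^t\mid z)/\KT_1(A^t)$. As
$e^{R_1}=n^T$, it suffices to show that each factor has mean at most $n$. Put
$\ell=\binom n2$.

If $A^t$ is empty or complete, the factor equals
$\prod_{a\le b}\EE[U^{\ell_{ab}}]/\EE[U^\ell]$. Here $U$ is
$\operatorname{Beta}(1/2,1/2)$ and the block sizes $\ell_{ab}$ sum to $\ell$. This
ratio is at most $1$, since $\EE[U^{\ell_{ab}}]\le\EE[U^\ell]^{\ell_{ab}/\ell}$.

Now let $a$ be a graph with $o$ edges, $0<o<\ell$. Stirling's lower bound reads
$\Gamma(y+\frac12)\ge\sqrt{2\pi}\,(y/e)^y\chi(y)$, where
$\chi(y)=e^{-1/2}(1+\frac1{2y})^y$ increases to $1$. For $n$ large it gives
\[
\frac{\PP(A^t=a)}{\KT_1(a)}
\le\frac{\pi\,\ell!\,o^o(\ell-o)^{\ell-o}}
{\ell^\ell\,\Gamma(o+\frac12)\Gamma(\ell-o+\frac12)}
\le\frac{\ell!\,(e/\ell)^\ell}{2\chi(1)\chi(\ell/2)}\le0.98\,n,
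\]
because $\ell!(e/\ell)^\ell\sim\sqrt\pi\,n$ and $\sqrt\pi/(2\chi(1))<0.975$. The
mean of the factor is thus at most $1+0.98n\le n$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:sym}}

Condition on all labels up to time $t$, on $A^1,\dots,A^{t-1}$, and on the entries
of $A^t$ in $V_0\times(V_1\cup V_2)$. This determines $\Irr^-_{I^-}$, and we fix
one of its minimizers $z^-$. Let $G_c=\{i\in V_0:Z_i^t=c\}$.

By the Markov property, the conditional law of the array
$(A^{u}_{ij}:u\ge t,\ i\in V_0,\ j\in V_3\cup V_4)$ is invariant under the
permutations of $V_0$ that preserve each $G_c$. Draw $z^+$ uniformly among the
minimizers of $\Irr^+_{I^+}$, and call its classes $C_1^+,\dots,C_k^+$. The law of
$z^+$ has the same invariance. Condition further on all the numbers
$|C^+_a\cap G_c|$. For each $a$, the sets $C^+_a\cap G_c$ are then independent
uniform subsets of the $G_c$, with prescribed sizes.

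For each $c$, at most one $a$ satisfies $|C^+_a\cap G_c|>|G_c|/2$. There are fewer
than $k$ labels $c$, so some $a$ satisfies $|C_a^+\cap G_c|\le|G_c|/2$ for all
$c$. For this $a$ and a class $C^-$ of $z^-$, the count $|C^-\cap C_a^+|$ is a sum
of independent hypergeometric variables. They involve $|C^-|\le n$ draws in total,
and their sum has mean at most $|C^-|/2$. The moment generating function of a
hypergeometric variable is bounded by that of the corresponding binomial variable
\cite[Theorem~4]{Hoe}. Hoeffding's bound therefore shows that \eqref{eq:agree} has
probability at most $e^{-2x^2/n}$. A union bound over the $k$ classes $C^-$ ends
the proof. \hfill$\square$

\section{Proofs of the results used for non-underestimation}\label{app:under}

\subsection{Concentration of a product of truncated counts}

\begin{lemma}\label{lem:mgf}
Let $F$ and $F'$ be independent. Assume that each is a function of independent
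Bernoulli variables whose parameters sum to at most $m$, and changes by at most
$1$ when one variable is flipped. Assume that $|F|,|F'|\le B$, where
$B\ge\max(1,m)$, and that the means satisfy $|f|,|f'|\le\mu$. Then, for
$|\lambda|\le1/(16B)$,
\[
\log\EE e^{\lambda(FF'-ff')}\le4m\lambda^2(\mu^2+m).
\]
\end{lemma}

\begin{proof}
Let $Y=F'-f'$. Reveal the Bernoulli variables $A_e$, with parameters $p_e$, one at
a time. The martingale increments of $Y$ are $c_e(A_e-p_e)$, with $c_e$
predictable and $|c_e|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
\begin{equation}\label{eq:mart}
\EE Y^2\le m,\qquad \EE e^{\nu Y}\le e^{m\nu^2}\quad(|\nu|\le1).
\end{equation}
The same holds for $F-f$.

As $|Y|\le2B$ and $m\le B$, the choice $\nu=\pm y/(2B)$ gives
$\PP(|Y|\ge y)\le2e^{-y^2/(4B)}$ for all $y\ge0$. Hence
$\EE Y^{2j}\le2\,j!\,(4B)^j$. With $v=4m\lambda^2\le m/(64B^2)$ we deduce
\begin{equation}\label{eq:square}
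\EE e^{vY^2}\le1+vm+2\sum_{j\ge2}(4Bv)^j\le1+vm+64B^2v^2\le e^{2vm}.
\end{equation}

Write $FF'-ff'=(F-f)F'+fY$. Condition on $F'$, apply \eqref{eq:mart} to $F-f$, and
use $F'^2\le2f'^2+2Y^2$. The Cauchy--Schwarz inequality then gives
\[
\EE e^{\lambda(FF'-ff')}
\le e^{2m\lambda^2f'^2}\,\EE e^{\lambda fY+2m\lambda^2Y^2}
\le e^{2m\lambda^2f'^2}\bigl(\EE e^{2\lambda fY}\,\EE e^{vY^2}\bigr)^{1/2}.
\]
By \eqref{eq:mart} and \eqref{eq:square}, the logarithm of the right-hand side is
at most $2m\lambda^2(f^2+f'^2)+4m^2\lambda^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:agree}}

Put $m=n^2\rho$, $\mu=n^2\delta$ and $B=B_0$. Let $J\subset[T]$ be the common
interval. Fix $t\in J$ and let $G_a=\{i:Z^t_i=a\}$. By \eqref{eq:h}, a node changes
label during $J$ with probability at most $\xi/2$. By Chernoff's bound, the
following holds outside an event of probability $Ce^{-cn}$: every set
$G_a\cap V_j$ has at least $\kappa n/10$ elements, and at most $\xi n$ nodes change
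label during $J$. We condition on such a $\bZ$. We treat $I=I^-$, the argument for
$I^+$ being identical.

\emph{Step 1: means.} Fix $u\in I$ and $(S,S',W)$. Let $D$ be the argument of
$\phi_B$ in $F^u(S,S',W)$, and let $f^u=\EE\phi_B(D)$. The function
$\psi(y)=y-\phi_B(y)$ is odd, is $1$-Lipschitz and vanishes on $[-B,B]$. Both
$\EE\phi_B(D)$ and $\EE\psi(D)$ are affine in each Bernoulli parameter. The slopes
of the first are at most $1$ in absolute value. Those of the second are at most
the probability that $B$ or more of the other variables equal $1$, hence at most
$m/B\le\xi$.

Lower the parameters one by one to the smallest entry of $P^u$. The total change
is at most $\mu$. At the end $D$ is symmetric, because $|S|=|S'|$, so both
expectations vanish. It follows that $|f^u|\le\mu$ and $|f^u-\EE D|\le\xi\mu$.

Next freeze the labels at time $t$, and set
\[
d^u(S,S',W)=\sum_{j\in W}\Bigl[\sum_{i\in S}P^u_{Z^t_iZ^t_j}
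-\sum_{i\in S'}P^u_{Z^t_iZ^t_j}\Bigr].
\]
Then $|d^u|\le\mu$. At most $\xi n^2$ pairs have an endpoint that moves, so
$|\EE D-d^u|\le\xi\mu$. Altogether $|f^u-d^u|\le2\xi\mu$.

\emph{Step 2: uniform concentration.} Fix $(S,S',W,W')$, and use primes for the
quantities attached to $W'$. The variables $F^u$ and $F'^u$, $u\in I$, are all
independent. Let $\lambda=\xi\mu^2/[32m(\mu^2+m)]$. Since $\mu\le m$ and
$B\le2\max(1,m)/\xi$, we have $\lambda\le\xi/[32\max(1,m)]\le1/(16B)$. By
Lemma~\ref{lem:mgf} and $|I|\le h$,
\[
\PP\Bigl(\Bigl|\sum_{u\in I}(F^uF'^u-f^uf'^u)\Bigr|>\xi h\mu^2\Bigr)
\le2\exp\Bigl(-\frac{h\xi^2\mu^4}{40\,m(\mu^2+m)}\Bigr)\le2e^{-2n}.
\]
The last inequality uses \eqref{eq:h} and
\[
\frac{\mu^4}{m(\mu^2+m)}=\frac{(n^2s)^2}{1+n^2s}\ge\frac{nw}2 .
\]
There are at most $3^n$ choices of $(S,S',W,W')$. By Step~1, outside an event of
probability $2(3/e^2)^n$, all of them satisfy
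\begin{equation}\label{eq:unif}
\Bigl|\sum_{u\in I}F^uF'^u-\sum_{u\in I}d^ud'^u\Bigr|\le5\xi h\mu^2 .
\end{equation}

\emph{Step 3: minimizers.} If $S\cup S'$ lies in one $G_a$, then $d^u=0$. By
\eqref{eq:unif}, the true labelling of $V_0$ at time $t$ has irregularity at most
$5\xi h\mu^2$.

Put $\zeta=\kappa^2/100$, and say that a class $C$ of $z\in[k_0]^{V_0}$
\emph{meets} $a$ if $|C\cap G_a|\ge\zeta n$. Suppose that a class $C$ meets two
labels $a\ne b$. Choose $S\subset C\cap G_a$ and $S'\subset C\cap G_b$ of size
$\lceil\zeta n\rceil$. As $I$ has at least $\kappa h/16$ informative indices and
$k_0\le1/\kappa$, some label $c$ satisfies
$\sum_{u\in I}(P^u_{ac}-P^u_{bc})^2\ge\kappa^4h\delta^2/16$. With
$W=G_c\cap V_1$ and $W'=G_c\cap V_2$,
\[
\sum_{u\in I}d^ud'^u=|S|^2|W||W'|\sum_{u\in I}(P^u_{ac}-P^u_{bc})^2
\ge\frac{\zeta^2\kappa^6}{1600}\,h\mu^2>10\,\xi h\mu^2 .
\]
By \eqref{eq:unif}, such a $z$ is not a minimizer.

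Thus each class of a minimizer meets at most one label. Each label is met by some
class, since $\kappa n/(10k_0)\ge\zeta n$. There are $k_0$ classes and $k_0$
labels, so meeting is a bijection. If $C$ meets $a$, then $C\setminus G_a$ and
$(G_a\cap V_0)\setminus C$ both have at most $k_0\zeta n\le\kappa n/100$ elements.
Finally, let $C^-$ and $C^+$ be the classes of a past and a future minimizer that
meet $a$. Then
\[
|C^-\cap C^+|-\tfrac12|C^-|\ge\tfrac12|G_a\cap V_0|-\frac52\cdot\frac{\kappa n}{100}
\ge\frac{\kappa n}{40},
\]
which is the required agreement. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:long}}

Let $h=\lceil\xi'\tau\rceil$, where $\xi'\in(0,1)$ will depend only on $\kappa$, and
cut $[T]$ into windows as before. For a window $J$ and distinct nodes
$i,j,v,v',u$, put
\[
K_J(i,j;v,v';u)=\frac1{h\delta^2}\sum_{t\in J}
(A^t_{iu}-A^t_{ju})(A^t_{vu}-A^t_{v'u}).
\]
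Every index is controlled, and $\Lambda\le n^3s^2\tau$. Therefore
\begin{equation}\label{eq:K}
\bigl|\EE[K_J\mid\bZ]\bigr|\le1,\qquad
\EE[K_J^2\mid\bZ]\le1+\frac{4\rho^2}{h\delta^4}\le1+\frac{4n^3}{\xi'\Lambda}\le CL^3 .
\end{equation}

Fix $k$ with $2\le k\le1/\kappa$. A \emph{group} consists of $k$ test nodes and, for
each pair $i<j$ of test nodes, four further nodes $v_{ij},v'_{ij},u_{ij},u'_{ij}$.
It has at most $2k^2$ nodes. Define
\[
\Psi_J=\prod_{i<j}K_J(i,j;v_{ij},v'_{ij};u_{ij})\,
K_J(i,j;v_{ij},v'_{ij};u'_{ij}).
\]
The factors involve disjoint sets of node pairs, so they are independent given
$\bZ$. Let $\bar\Psi_k$ be the average of $\Psi_J$ over all windows and over
$\lfloor n/(2k^2)\rfloor$ fixed disjoint groups.

Suppose first that the labels are frozen at the start of $J$. Then the mean of
$\Psi_J$ is $\psi_J=\EE\prod_{i<j}d_J(Z_i,Z_j)$, where $Z_1,\dots,Z_k$ are i.i.d.\
with law $\alpha$ and
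\[
d_J(a,b)=\sum_{c,c'}\alpha_c\alpha_{c'}\Bigl[\frac1{h\delta^2}\sum_{t\in J}\sum_e
\alpha_e(P^t_{ae}-P^t_{be})(P^t_{ce}-P^t_{c'e})\Bigr]^2\ge0 .
\]
Since $d_J(a,a)=0$, we have $\psi_J=0$ when $k>k_0$. If $J$ is rich and $a\ne b$,
the term $(c,c')=(a,b)$ gives $d_J(a,b)\ge\kappa^2(\kappa^4/4)^2$. By
\eqref{eq:rich}, when $k\le k_0$ the average of $\psi_J$ over the windows is at
least
\[
c_*:=\min_{2\le k\le1/\kappa}\ \frac\kappa4\,\kappa^k
\bigl(\kappa^{10}/16\bigr)^{k(k-1)/2}.
\]

Take $\xi'=c_*\kappa^2/32$. Three errors separate $\bar\Psi_k$ from the average of
the $\psi_J$.
\begin{itemize}
\item Some node of a given group moves during $J$ with probability at most
$2k^2\xi'\le c_*/16$. By \eqref{eq:K}, $|\EE\Psi_J-\psi_J|\le c_*/8$.
\item The variable $\EE[\bar\Psi_k\mid\bZ]$ is an average of independent variables in
$[-1,1]$, one per group. It is within $c_*/8$ of its mean, except with probability
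$2e^{-cn}$.
\item Given $\bZ$, the terms of $\bar\Psi_k$ are independent, and there are at least
$T/h\ge N/2$ of them. By \eqref{eq:K} and Chebyshev's inequality, $\bar\Psi_k$ is
within $c_*/8$ of $\EE[\bar\Psi_k\mid\bZ]$, except with probability
$CL^{3k^2}/N\le Cn^{-3}$.
\end{itemize}
Output the largest $k\in[2,1/\kappa]$ with $\bar\Psi_k\ge c_*/2$, or $1$ if there is
none. This estimator equals $k_0$ with probability at least $1-Cn^{-3}$.
\hfill$\square$

\section{Proof of the lower bound (Proposition~\ref{prop:KL})}\label{app:lower}

\subsection{Comparison with an erasure channel}

In this appendix, an \emph{edge} is any $e=(t,\{i,j\})$ with $t\in[T]$ and $i\ne j$.
We generate $\bA$ in two stages. Given the labels and $\sigma$, draw independent
signs $Y_e$ with means $M_e=\frac12\sigma_tQ(Z_i^t,Z_j^t)$. Then draw
$A_e\sim\mathcal B(\rho/2+\beta\delta Y_e/4)$ independently.

Let $p=2\beta^2s\le s/2$. Declare each edge \emph{open} with probability $p$,
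independently of everything else, and let $O$ be the set of open edges. Put
$\tilde Y_e=Y_e$ for $e\in O$, and $\tilde Y_e=0$ otherwise. We claim that
$\KL(\bar\PP_0\|\bar\PP_1)$ is at most the divergence between the two laws of
$\tilde Y$. This is the comparison argument of \cite{PW}, which we recall.

Take two laws of a sign, with means $y$ and $y'$. By Pinsker's inequality, their
divergence is at least $(y-y')^2/2$. The two resulting laws of $A_e$ have parameters
in $[\rho/4,3\rho/4]$. Their divergence is at most their $\chi^2$ divergence, which is
at most $\beta^2s(y-y')^2$. So the channel from $Y_e$ to $A_e$ contracts divergences
by the factor $p$.

Let the index $u$ of the model be a random bit $U$. Let $\mathcal R$ consist of one
variable, $A_{e'}$ or $\tilde Y_{e'}$, for each $e'\ne e$. Given $Y_e$, the variable
$A_e$ is independent of $(U,\mathcal R)$. The mutual informations therefore satisfy
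\[
I(U;A_e\mid\mathcal R)\le p\,I(U;Y_e\mid\mathcal R)=I(U;\tilde Y_e\mid\mathcal R).
\]
Replacing the coordinates one at a time gives $I(U;\bA)\le I(U;\tilde Y)$. Divide by
$\PP(U=0)$ and let this probability tend to $0$. The alphabets are finite and the
laws have full support, so the two sides converge to the two divergences. This
proves the claim.

\subsection{Reduction to a core}

Reveal $O$ and the refresh times. They have the same law in both models, and
revealing them can only increase the divergence. The refresh times cut the path of
each node into \emph{segments}, whose labels are i.i.d.\ with law $\alpha^u$. We view
$O$ as a multigraph on the segments. The conditional probability of $Y_O=y$ is
\begin{equation}\label{eq:expand}
2^{-|O|}\,\EE\prod_{e\in O}(1+y_eM_e)
=2^{-|O|}\sum_{H\subset O}\EE\prod_{e\in H}y_eM_e .
\end{equation}
Each factor $1+y_eM_e$ lies in $[1/2,3/2]$. The conditional divergence is thus at
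most $|O|\log3$. Since $\EE|O|\le\beta^2Tn^2s$, the first bound of the proposition
follows.

Call $H\subset O$ \emph{admissible} if no segment has degree one in $H$ and no index
$t$ carries exactly one edge of $H$. Labels and signs $\sigma_t$ are centred, so only
admissible sets contribute to \eqref{eq:expand}. The union $\mathcal K$ of all
admissible sets is admissible, and \eqref{eq:expand} equals
$2^{-|O|}\EE\prod_{e\in\mathcal K}(1+y_eM_e)$.

Let $\deg(v)$ be the degree of the segment $v$ in $\mathcal K$. The last product is
a polynomial of degree at most $\deg(v)$ in the label of $v$. If $\deg(v)<q$, we may
change the law of this label from $\alpha^0$ to $\alpha^1$ without changing the
expectation. For any other $v$, changing the label alters the product by a factor
at most $3^{\deg(v)}$. Hence
\begin{equation}\label{eq:core}
\KL(\bar\PP_0\|\bar\PP_1)\le(\log3)\;\EE\sum_v\deg(v)\,\mathbf 1\{\deg(v)\ge q\}.
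\end{equation}

\subsection{Large degrees in the core are rare}

Assume now that $4q\beta^2\max(1,\Lambda)\le1$. Fix a node $i_0$ and a time $t_0$,
and condition on a segment $v$ of $i_0$ starting at $t_0$. Put
\[
r=q/2,\qquad\theta=\min(1,n^2s),\qquad\lambda=\min(1,\Lambda)^{1/2},\qquad
\omega=\min(1,n^2s/\lambda).
\]
Then $\theta\le\omega\le\theta/\lambda$. The probability that an index carries an open
edge other than a prescribed one is at most $\theta$.

\emph{Second moment.} Let $X_t$ be the number of open edges at $i_0$ with index $t$ if
this index carries at least two open edges, and let $X_t=0$ otherwise. Then $\deg(v)$
is at most the sum of the $X_t$ over the segment. The $X_t$ are i.i.d.\ and at most
$n$, and their mean is at most $np\theta=2\beta^2\Lambda/\tau\le1/\tau$. The length
of the segment is independent of them, has mean at most $\tau$ and has second moment
at most $2\tau^2$. Hence
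\begin{equation}\label{eq:second}
\EE\deg(v)^2\le n+2 .
\end{equation}

\emph{Tail.} Suppose that $\deg(v)\ge q$. We build $r$ walks in $\mathcal K$, one
after the other. Each starts with an unused edge at $v$. A walk stops as soon as it
reaches a node already visited by some walk, $i_0$ included. If $\omega<1$, it also
stops after a step whose index has already been used. As long as it does not stop,
it is at a new node. By admissibility, the current segment then has another edge in
$\mathcal K$. That edge is unused, and the walk follows it. Each walk uses at most two
edges at $v$, so all $r$ walks can be built.

Describe such a system by the lengths $\ell_1,\dots,\ell_r\ge1$ of the walks, with sum
$\ell$, and by the index and the arrival node of each step. A given system can arise
only if the following three independent events occur.
\begin{enumerate}
\item Its $\ell$ distinct edges are open. This has probability $p^\ell$.
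\item No intermediate node of a walk is refreshed between its two steps, and $i_0$ is
not refreshed between $t_0$ and the first step of any walk. These nodes are distinct,
and $i_0$ is concerned by $r$ steps. The probability is thus at most the product over
all steps of $(1-\eta)^{|t'-t|/r}$. Here $t'$ is the index of the step, and $t$ is the
index of the previous step of the walk, or $t_0$ for a first step.
\item Every index used exactly once carries another open edge. If $\ell'$ steps have a
previously used index, at least $\ell-2\ell'$ indices are used exactly once. The
probability is thus at most $\omega^{\ell-2\ell'}$.
\end{enumerate}
Accordingly, give a step the weight $p(1-\eta)^{|t'-t|/r}$, multiplied by $\omega$ if
its index is new and by $1/\omega$ otherwise. The probability of a system is at most
the product of its weights.

We have $\sum_{t'}(1-\eta)^{|t'-t|/r}\le\min(T,2r/\eta)\le q\tau$. Whatever the earlier
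steps are, the choices for a non-final step therefore have total weight at most
\[
nq\tau p\,\omega\le2q\beta^2\Lambda/\lambda\le\lambda/2 .
\]
For a final step there are two cases. If $\omega<1$ and its index is already used, the
total weight is at most $\ell np/\omega\le\ell\lambda/(2n)$. Otherwise it reaches one of
at most $\ell$ visited nodes, and the total weight is at most
$\ell q\tau p\,\omega\le\ell\lambda/(2n)$. Summing over all systems, and using
$\lambda/n\le L^{-1/2}$, we get
\begin{equation}\label{eq:tail}
\PP(\deg(v)\ge q)\le\sum_{\ell_1,\dots,\ell_r\ge1}2^{-(\ell-r)}
\Bigl(\frac{\ell\lambda}n\Bigr)^r\le C_qL^{-q/4}.
\end{equation}

The expected number of segments is at most $n(1+\eta T)\le2nN$. We insert
\eqref{eq:second} and \eqref{eq:tail} in \eqref{eq:core} by means of the
Cauchy--Schwarz inequality. Since $n\le L$, and after enlarging $C_q$,
\[
\KL(\bar\PP_0\|\bar\PP_1)\le C_q\,N\,n^{3/2}L^{-q/8}\le C_q\,N\,L^{2-q/8}.
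\]
This is the second bound of the proposition. \hfill$\square$

\end{document}
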